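# A cube-root limit for Jacobian-regularized attribution maps of circular latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** xCEBRA links neurons to latent factors by adding a Jacobian penalty to a contrastive loss and inverting the Jacobian of the trained encoder. We determine how much a better penalty could help, for noiseless infinite data with $d\ge2$ circular factors and more than $3d$ neurons. We allow every continuous nonnegative function of the encoder Jacobian $J$ that is invariant under reflections of the factors. No such penalty recovers both the latents and the connectivity exactly for all smooth mixing functions. If the penalty is at most $1+|J|^2$ and the objective is minimized to within $\varepsilon$, the worst-case root-mean-square error of $J$ is at least of order $\varepsilon^{1/3}$. This holds even when all factors are labelled and bounded rescalings of each factor are ignored. The Frobenius penalty of xCEBRA attains this rate on a fixed smoothness class. A decoder from the same class does strictly better, so the limit is due to the method.

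## 1 Introduction

Latent variable models summarize the activity of many neurons by a few factors. To draw biological conclusions from such a model, one needs to know which neurons depend on which factors. This is a question about derivatives, and an encoder can have correct values and incorrect derivatives.

Schneider et al. (2025) address the problem with xCEBRA. A contrastive loss makes the encoder $f$ invert the mixing function $g$. A penalty $\lambda|J_f|^2$ then favors the left inverse of smallest norm, $J_f=J_g^+$. Inverting once more gives $J_g$, whose zeros describe the connectivity. Their proof treats the contrastive loss as an exact constraint, so that the penalty only breaks ties. In training, the two terms compete and neither is minimized exactly.

Here, we ask whether any penalty can break the ties without mixing the factors. For circular factors and the penalties defined in Section 3:

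1. We show that no penalty gives exact recovery of latents and connectivity for all mixing functions (Theorem 1).
2. We prove a trade-off between bias and false edges for all penalties of at most quadratic growth. For penalties of bounded size, it forces a worst-case Jacobian error of order at least $\varepsilon^{1/3}$ at optimization tolerance $\varepsilon$ (Theorem 2).
3. We show that xCEBRA attains this rate (Theorem 3), and that a smooth decoder exceeds it (Proposition 1).

**Related Works.** Exact identifiability of latents under InfoNCE is due to Zimmermann et al. (2021) and Schneider et al. (2023). Buchholz and Schölkopf (2024) and Nelson et al. (2026) study approximate identifiability of representations. Maiorca et al. (2026) pass from close outputs to close Jacobians under a smoothness bound, and Proposition 1 uses the same interpolation idea. Anders et al. (2020) observed that gradient explanations can be changed in directions normal to the data without changing the outputs. We use this freedom and bound what any penalty can charge for it. Dokmanić and Gribonval (2017) study which norms select the Moore–Penrose inverse of a single matrix.

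Our exponent matches the classical saturation of quadratic Tikhonov regularization at $\delta^{2/3}$, with $\delta^2=\varepsilon$ (Groetsch, 1984; Neubauer, 1997). The upper bound adapts the source-condition argument from that theory. Those saturation theorems concern one penalty, and for sparse signals a different penalty does better (Grasmair et al., 2008). Our lower bound covers nonconvex and nonsmooth penalties together. It relies on relaxation from the calculus of variations (Müller and Šverák, 2003; Dacorogna, 2008).

## 2 Accuracy of attribution maps

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T^d$ use the uniform probability measure. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm, and $A^+$ for the pseudo-inverse. Distances between torus-valued maps are $L^2$ distances in the flat metric.

**Definition 1 (Data generating process).** Fix $d\ge2$, $D>3d$ and $\kappa>0$. The latent $z$ is uniform on $\mathbb T^d$ and evolves by
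$$p(z'\mid z)\propto\exp\Big(\kappa\sum_j\cos(z_j'-z_j)\Big).$$
We observe $x=g(z)$, where the *mixing function* $g:\mathbb T^d\to\mathbb R^D$ is a smooth embedding. The pair $(i,j)$ is an *edge* if $\partial_jg_i\not\equiv0$.

This is the model of Schneider et al. (2025) with each factor on a circle, as for head direction or grid phase.

Fix an integer $m\ge d+5$ and a number $K$ that is sufficiently large in terms of $d,D,m$. Let $\mathcal G$ be the class of mixing functions with $\|g\|_{C^m}\le K$ and $|g(z)-g(z')|\ge\operatorname{dist}(z,z')/K$. Positive constants $c,C$ depend only on $d,D,\kappa,m,K$ and may change between lines.

An *encoder* is a smooth map $f$ from a neighborhood of $g(\mathbb T^d)$ to $\mathbb T^d$. It determines $h=f\circ g$ and $J=J_f\circ g$, which satisfy
$$JJ_g=\nabla h.$$
Every smooth pair $(h,J)$ satisfying this equation arises from an encoder. Indeed, if $g(\pi(x))$ is the point of the data manifold nearest to $x$, take $f(x)=h(\pi(x))+J(\pi(x))\,(x-g(\pi(x)))$. We therefore identify encoders with such pairs. The attribution map, called the inverted neuron gradient, is $J^+$.

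Let $\Sigma$ be the group of maps $z\mapsto Sz+z_0$, with $S$ a diagonal sign matrix. An encoder *identifies the latents* if $h\in\Sigma$. It has the *correct connectivity* if $J^+_{ij}\not\equiv0$ exactly on the edges.

**Definition 2 (Errors).** Let $\mathcal B$ be the set of diagonal matrices with diagonal entries in $[1/2,2]$. The *Jacobian error* is
$$\operatorname{err}=\min_{S,B}\|SJ-BJ_g^+\|_2,$$
where $S$ is a diagonal sign matrix and $B:\mathbb T^d\to\mathcal B$ is measurable. The *false-edge score* $\operatorname{fe}$ is the largest median of $|J^+_{ij}(z)|$ over non-edges $(i,j)$, and is zero if there are none.

The field $B$ rescales each column of the attribution map at each point. This changes neither its zeros nor its ranking of neurons, so we do not count it as an error.

By Chebyshev's inequality, the optimal $S,B$ satisfy $|SJ-BJ_g^+|\le2\operatorname{err}$ with probability at least $3/4$. Moreover, $(BJ_g^+)^+=J_gB^{-1}$, and pseudo-inversion is Lipschitz near compact sets of full-rank matrices. Hence, for $g\in\mathcal G$,
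$$\min\{1,\operatorname{fe}\}\le C\operatorname{err}.\tag{1}$$

## 3 Contrastive learning with a general penalty

For $T\subseteq[d]$, define
$$\psi_T^h(z,z')=\kappa\sum_{j\in T}\cos\big(h_j(z)-h_j(z')\big),\qquad q_T^h(z'\mid z)\propto e^{\psi_T^h(z,z')}.$$
Positives for the loss term $T$ follow $q_T^{\rm id}$, and negatives are uniform. With infinitely many negatives, the InfoNCE loss exceeds its minimum by
$$\Delta(h)=\sum_T\int \operatorname{KL}\big(q_T^{\rm id}(\cdot\mid z)\,\big\|\,q_T^h(\cdot\mid z)\big)\,dz.$$
In *supervised* training, all angles are labelled and $T$ runs over $\{1\},\dots,\{d\}$. In *hybrid* training, the last factor is unlabelled and $\{d\}$ is replaced by the time-contrastive term $T=[d]$. All results hold for both.

**Definition 3 (Penalty).** A *penalty* is a continuous function $R:\mathbb R^{d\times D}\to[0,\infty)$ with $R(SJ)=R(J)$ for all diagonal sign matrices $S$. It has *size* $\Lambda\ge1$ if $R(J)\le\Lambda(1+|J|^2)$. The objective and its infimum are
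$$\mathcal L_g(h,J)=\Delta(h)+\int R(J),\qquad V(g)=\inf\mathcal L_g.$$
An *$\varepsilon$-minimizer* is an encoder with $\mathcal L_g\le V(g)+\varepsilon$.

The sign condition says that the penalty, like InfoNCE, has no preferred orientation for each circle. Examples include powers of Schatten and entrywise norms, orthogonality penalties, and continuous nonconvex sparsity penalties. The weight is part of $R$, and $R$ may be chosen as a function of $\varepsilon$.

**Definition 4 (Bias and worst-case error).** A penalty has *bias at most $b$* if, for every $g\in\mathcal G$ and $\tau>0$, some $\tau$-minimizer has $\operatorname{err}\le b$. Its *worst-case error* $\mathcal E(R,\varepsilon)$ is the supremum of $\operatorname{err}$ over $g\in\mathcal G$ and all $\varepsilon$-minimizers.

## 4 Limits of identifiability

We first consider exact minimizers, with no restriction on the growth of the penalty.

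**Theorem 1.** *For every penalty there is a mixing function for which either no minimizer identifies the latents, or some minimizer has incorrect connectivity.*

*Proof.* See Appendix A.3. ∎

The first alternative includes the case that no minimizer exists. The next theorem concerns approximate minimizers, which always exist.

Let $g_0$ have three cosine-tuned neurons per factor: neuron $3(j-1)+k$ has activity $\cos(z_j-2\pi k/3)$, for $k=1,2,3$. Its remaining coordinates are zero.

**Theorem 2.** *Let $R$ be a penalty of size $\Lambda$, and let $0<\varepsilon\le1$. Assume that $R$ has bias at most $b>0$ and that*
$$Cb\le t\le c\min\Big\{1,\sqrt{\varepsilon/(\Lambda b)}\Big\}.\tag{2}$$
*Then some $\varepsilon$-minimizer for $g_0$ has $\operatorname{fe}\ge t/8$. Consequently, every penalty of size $\Lambda$ satisfies*
$$\mathcal E(R,\varepsilon)\ge c\,(\varepsilon/\Lambda)^{1/3}\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\mathcal E(R,\varepsilon)>0.$$

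*Proof sketch.* Consider a mixing function that is steep except on a few small regions. The encoder can lower its penalty by moving variation out of those regions, at the price of mixing the factors. If the bias is at most $b$, the saving can only be $O(\Lambda b)$. This forces the relaxed penalty to be constant up to $O(\Lambda b)$ on a bounded set. A false edge of strength $t$ then costs only $O(\Lambda bt^2)$. Appendices A.2 and A.4 contain the full proof.

Since a false edge with large median also has large mean and maximum, it appears under all three aggregation rules considered by Schneider et al. (2025).

**Theorem 3.** *There is a constant $\lambda_0\in(0,1]$ such that the following holds for $R(J)=\lambda|J|^2$, $0<\lambda\le\lambda_0$ and $0<\varepsilon\le1$.*

*(a) For every $g\in\mathcal G$, every $\varepsilon$-minimizer satisfies*
$$\operatorname{err}\le\min_S\|SJ-J_g^+\|_2\le C\big(\lambda+\sqrt{\varepsilon/\lambda}\big).$$

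*(b) For $g_*(z)=g_0(z)+\cos(z_1+z_2)e_D$, every $\lambda^4$-minimizer has $\operatorname{fe}\ge c\lambda$, and some $\varepsilon$-minimizer has $\operatorname{fe}\ge c\varepsilon^{1/3}$.*

*Proof.* See Appendix A.5. ∎

Taking $\lambda=\lambda_0\varepsilon^{1/3}$ and applying Theorem 2 gives
$$\boxed{\ c\,\varepsilon^{1/3}\le\inf_{R\text{ of size }1}\mathcal E(R,\varepsilon)\le C\,\varepsilon^{1/3}.\ }$$
The exponent does not improve with the smoothness $m$. It does improve if attributions are read from a decoder.

**Proposition 1.** *Let $g\in\mathcal G$ and $0<\varepsilon\le1$. Minimize $\Delta(h)+\|g-\hat g\circ h\|_2^2$ to within $\varepsilon$ over encoders and decoders $\hat g\in\mathcal G$. Then*
$$\min_S\|(J_{\hat g}\circ h)S-J_g\|_2\le C\varepsilon^{1/2-1/(2m)}.$$

*Proof.* See Appendix A.6. ∎

## 5 Discussion

**The original guarantee.** Theorem 3(b) shows that the conclusion of Theorem 2 of Schneider et al. (2025) fails at small fixed positive weights. Theorem 3(a) recovers it in the limit $\lambda\to0$, $\varepsilon/\lambda\to0$, and gives a rate.

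**Scope.** The lower bound for general penalties concerns the Jacobian error. For false edges alone, we prove the cube-root bound only for the Frobenius penalty with $\lambda\le\lambda_0$. The cube-root lower bounds describe what an objective value can certify, and a particular optimizer may find better approximate minimizers. We do not treat observation noise, other latent spaces, or penalties that depend on $x$ or on higher derivatives.

## 6 Conclusions

For circular factors, a Jacobian penalty of bounded size that reliably suppresses false edges must introduce bias. The Frobenius penalty balances the two effects at the best possible rate. A better worst-case exponent requires leaving this class of methods, and a smooth decoder is one way to do so.

## References

- C. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, P. Kessel. Fairwashing explanations with off-manifold detergent. ICML, 2020.
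- S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. ICML, 2024.
- B. Dacorogna. *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.
- I. Dokmanić, R. Gribonval. Beyond Moore–Penrose Part I: Generalized inverses that minimize matrix norms. arXiv:1706.08349, 2017.
- M. Grasmair, M. Haltmeier, O. Scherzer. Sparse regularization with $\ell^q$ penalty term. *Inverse Problems* 24, 2008.
- C. W. Groetsch. *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*. Pitman, 1984.
- V. Maiorca, W. Nelson, F. Locatello. Emergent structure in the marginal attention space of language models. arXiv:2610.03109, 2026.
- S. Müller, V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* 157, 2003.
- W. Nelson, M. Fumero, T. Karaletsos, F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.
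- A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.* 34, 1997.
- S. Schneider, J. H. Lee, M. W. Mathis. Learnable latent embeddings for joint behavioural and neural analysis. *Nature* 617, 2023.
- S. Schneider, R. González Laiz, A. Filippova, M. Frey, M. W. Mathis. Time-series attribution maps with regularized contrastive learning. AISTATS, 2025.
- R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. ICML, 2021.

# Appendix

## A Proofs

### A.1 Preliminaries

The functional $\Delta$ is defined for all measurable $h$ and is invariant under $h\mapsto\sigma\circ h$ for $\sigma\in\Sigma$. We differentiate it along bounded $\mathbb R^d$-valued fields.

**Lemma 1.**

*(a) At every $h$, we have $|\Delta''(h)[u,v]|\le C\|u\|_2\|v\|_2$ and $|\Delta'''(h)[u,v,w]|\le C\|u\|_2\|v\|_2\|w\|_\infty$.*

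*(b) We have $\Delta(h)\ge c\operatorname{dist}(h,\Sigma)^2$.*

*(c) Suppose each component $\bar h_i$ depends only on $z_i$. For each $j$, there are bounded functions $\alpha,\beta,\gamma$ such that, for scalar $v$,*
$$\Delta'(\bar h)[ve_j]=\int\big(\alpha(z_j)+\beta(z_j)\gamma(z_{-j})\big)v(z)\,dz.$$

*Proof.* (a) The densities $q_T^h$ and all derivatives of the cosine are uniformly bounded. Each derivative of $\Delta$ is thus a finite sum of integrals of a bounded function times one value of each direction field. Apply Cauchy–Schwarz.

(b) Put $Y=\psi_T^h-\psi_T^{\rm id}$. The KL divergence equals $\log\mathbb Ee^Y-\mathbb EY$ under $q_T^{\rm id}(\cdot\mid z)$. Since $Y$ is bounded and this density is bounded below, the divergence is at least $c\operatorname{Var}_{z'}Y$ under the uniform law. So $Y$ is within $C\sqrt\Delta$ in $L^2$ of a function of $z$ alone. This holds for every singleton $T$; in hybrid training we obtain it for $\{d\}$ by subtraction.

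Fix $j$, and let $e(z)$ and $y(z)$ be the unit vectors with angles $z_j$ and $h_j(z)$. Multiply $y(z)^\top y(z')-e(z)^\top e(z')$ by $2e(z')$ and integrate over $z'$. Functions of $z$ alone drop out, so
$$\|Ny-e\|_2\le C\sqrt\Delta,\qquad N=2\int ey^\top.$$
Integrating $Ny-e$ against $2e^\top$ gives $|NN^\top-I|\le C\sqrt\Delta$. Thus $N$ is within $C\sqrt\Delta$ of an orthogonal matrix, which proves (b).

(c) Each term with $j\in T$ contributes
$$-\kappa\iint(q_T^{\bar h}-q_T^{\rm id})\,\sin\big(\bar h_j(z_j)-\bar h_j(z_j')\big)\,\big(v(z)-v(z')\big)\,dz\,dz'.$$
Both kernels are products over coordinates. In the $v(z)$ term, the other coordinates of $z'$ integrate to one. In the $v(z')$ term, the other coordinates of $z$ also integrate to one, except for the kernel $q_{[d]}^{\bar h}$. That kernel leaves a factor $\gamma(z'_{-j})$. ∎

**The relaxed penalty.** A *finite laminate* is a probability measure on $\mathbb R^{d\times d}$ obtained from a point mass by finitely many mean-preserving splittings. Each splitting replaces all or part of an atom by two atoms whose difference has rank one.

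For continuous $P\ge0$, full-rank $A\in\mathbb R^{D\times d}$ and $F\in\mathbb R^{d\times d}$, set
$$W_P^0(A,F)=\inf_{JA=F}P(J),\qquad W_P(A,F)=\inf_\mu\int W_P^0(A,F+X)\,d\mu(X),$$
where $\mu$ ranges over finite laminates of mean zero. Then
$$\inf P\le W_P(A,JA)\le P(J),\qquad W_P(AN,FN)=W_P(A,F)\tag{3}$$
for invertible $N$. The function $W_P(A,\cdot)$ is convex along rank-one lines, because a mixture of two finite laminates whose means differ by rank one is a finite laminate.

Write $W=W_R$. This function is convex and even in each row of $F$. Let $F^{(j)}$ be $F$ with row $j$ set to zero. If $F_\theta$ is $F$ with row $j$ multiplied by $\theta\in[0,1]$, then
$$0\le W(A,F_\theta)-W(A,F^{(j)})\le\theta\big(W(A,F)-W(A,F^{(j)})\big).\tag{4}$$
In particular, shrinking a row never increases $W$, and $W(A,F)\ge W(A,0)$.

Let $|F|_\infty$ be the largest absolute entry. A function that is convex in each entry and has oscillation $\Omega$ on $\{|F|_\infty\le2r\}$ is $(d\Omega/r)$-Lipschitz on $\{|F|_\infty\le r\}$, as one sees by changing one entry at a time. Hence, for $g\in\mathcal G$ and $P\le2\Lambda(1+|J|^2)$,
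$$|W_P(J_g,F)-W_P(J_g,F')|\le C\Lambda(1+|F|+|F'|)\,|F-F'|.\tag{5}$$

The following is the standard relaxation bound, adapted to encoders.

**Lemma 2.** *Let $P_z(J)\ge0$ be continuous in $(z,J)$. For every mixing function $g$ and smooth $h$,*
$$\inf_{\text{encoders }(\tilde h,\tilde J)}\Big\{\Delta(\tilde h)+\int P_z(\tilde J)\Big\}\le\Delta(h)+\int W_{P_z}(J_g,\nabla h).$$

*Proof.* The function
$$w(z,F)=W^0_{P_z}(J_g,F)=\inf_NP_z\big(FJ_g^++N(I-J_gJ_g^+)\big)$$
is upper semicontinuous and locally bounded. So is $\bar w(z)=W_{P_z}(J_g,\nabla h)$.

We use Lemma 3.2 of Müller and Šverák (2003) in the following form. Let $\sum p_k\delta_{X_k}$ be a finite laminate of mean zero with distinct atoms. For every small $\delta>0$, there is a Lipschitz map on the unit cube, zero on the boundary, whose gradient is within $\delta$ of $X_k$ on a set of measure $p_k$, for each $k$.

Fix $\eta>0$ and a Lebesgue point $z_0$ of $\bar w$. Apply this result to a nearly optimal laminate at $z_0$. By upper semicontinuity, on every sufficiently small cube $Q$ centered at $z_0$, a rescaled copy $\phi_Q$ satisfies $\|\phi_Q\|_\infty\le\eta$ and
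$$\int_Qw(z,\nabla h+\nabla\phi_Q)\le\int_Q(\bar w+\eta).$$
By Vitali's theorem, finitely many disjoint such cubes cover all but an arbitrarily small measure. Add their perturbations to $h$, and mollify the sum of the perturbations. Reverse Fatou gives a smooth $\tilde h$, uniformly within $\eta$ of $h$, with $\int w(z,\nabla\tilde h)\le\int\bar w+2\eta$.

Finally, choose a simple function $N(z)$ that attains $\int w(z,\nabla\tilde h)$ to within $\eta$, and mollify it. This gives a smooth $\tilde J$ with $\tilde JJ_g=\nabla\tilde h$ and $\int P_z(\tilde J)\le\int\bar w+4\eta$. Since $\Delta$ is continuous under uniform convergence, letting $\eta\to0$ completes the proof. ∎

### A.2 Small bias forces a flat penalty

For $L\ge1$, define
$$E=\sup\{W(U,F)-W(U,0):\ U^\top U=I,\ |F|_\infty\le L\}.$$
This is finite because $R$ is continuous. In this subsection, constants and the required size of $K$ may also depend on $L$.

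**Lemma 3.**

*(a) If $R$ has size $\Lambda$ and bias at most $b$, with $0<b\le c$, then $E\le C\Lambda b$.*

*(b) If $R$ is any penalty for which every mixing function has a minimizer with $h\in\Sigma$, then $E=0$.*

*Proof.* Below, $C_0$ denotes constants depending only on $d$ and $L$, and $M$ is a large number to be chosen in terms of $d$ and $L$. Applying (4) to one row at a time gives
$$W(U,F)-W(U,0)\le d\,|F|_\infty E\qquad\text{if }U^\top U=I,\ |F|_\infty\le1.\tag{6}$$
For (a), we first prove that every $j$ and every $A$ with singular values in $[1/M,M]$ satisfy
$$W(A,\tfrac12I)\le W(A,2I^{(j)})+\eta,\qquad\eta=C_0E/M+C\Lambda b.\tag{7}$$
The argument is the same for each $j$. We take $j=1$ and write $z=(s,y)\in\mathbb T\times\mathbb T^{d-1}$.

*Step 1: four perturbations.* Choose smooth functions $\varphi_1(s),\varphi_2(s)$ with disjoint supports, each having slope $1/2$ on one arc and $-1/2$ on another. Choose smooth bumps $\chi_0(y),\chi_1(y),\chi_2(y)$ with disjoint supports and equal integrals, each equal to one on an open set. Let $\sigma_{22}=-1$ and $\sigma_{11}=\sigma_{12}=\sigma_{21}=1$. For $k,l\in\{1,2\}$, define
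$$v_{kl}(z)=\sigma_{kl}\,\varphi_k(s)\,\big(\chi_l(y)-\chi_0(y)\big).$$
Choose open balls $Q_{kl}$ of a common small radius $3r$ on which $\sigma_{kl}\varphi_k'=-1/2$ and $\chi_l=1$. These balls are disjoint. The gradient of $v_{kl}$ is $-e_1/2$ on $Q_{kl}$ and zero on the other three balls.

For any $\bar h$ as in Lemma 1(c),
$$\Delta'(\bar h)[v_{kl}e_1]=\sigma_{kl}\Big(\int\beta\varphi_k\Big)\Big(\int\gamma(\chi_l-\chi_0)\Big).$$
The product of these four numbers is nonpositive, so at least one of them is nonpositive.

*Step 2: a test mixing function.* Call the concentric closed balls of radius $r$ the *cores*. Let $\Theta$ be the identity outside the four balls. Around each center $p$, set $\Theta(p+u)=p+\theta(|u|)u$. Here $\theta$ is smooth and nondecreasing, vanishes exactly on $[0,r]$, and equals one on $[2r,\infty)$. Thus $\Theta$ collapses each core and maps the complement of the cores diffeomorphically onto the complement of the centers.

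Let $\zeta:\mathbb T^d\to\mathbb R^d$ be smooth and supported in the balls, with $\zeta(p+u)=u$ for $|u|\le2r$. Let $\mathbf e(z)=(\cos z_j,\sin z_j)_{j\le d}$. Choose a matrix $U'$ with $2d$ orthonormal columns orthogonal to those of $A$, and put
$$g=M\,U'\,\mathbf e\circ\Theta+A\zeta.$$
This is an embedding, because $\zeta$ is a coordinate near each core. It lies in $\mathcal G$ for all $A$ under consideration, once $K$ is large in terms of $M,d,D,m$. On the cores, $J_g=A$. Outside the balls, $J_g/M$ has orthonormal columns.

*Step 3: comparison.* Take a $b^2$-minimizer for $g$ with $\operatorname{err}\le b$. After a reflection, $\|\nabla h-B\|_2\le Cb$ for a field $B$ with values in $\mathcal B$. For $i\ne k$, the winding number $\int\partial_kh_i$ is an integer of absolute value at most $Cb<1$, so it is zero. Poincaré's inequality in the variables $z_{-i}$ then gives a map $\bar h$ as in Lemma 1(c) with $\|h-\bar h\|_2\le Cb$.

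Choose $v=v_{kl}$ with $\Delta'(\bar h)[ve_1]\le0$, and set $h'=h+bve_1$. Lemma 1(a) gives $\Delta(h')\le\Delta(h)+Cb^2$. By (3) and Lemma 2,
$$\Delta(h)+\int W(J_g,\nabla h)\le V(g)+b^2\le\Delta(h')+\int W(J_g,\nabla h')+b^2.$$
Now $\nabla h'=(1-b)\nabla h+b(\nabla h+e_1\nabla v^\top)$. Using convexity in the first row and dividing by $b$, we obtain
$$\int W(J_g,\nabla h)\le\int W(J_g,\nabla h+e_1\nabla v^\top)+Cb.$$
By (5), replacing $\nabla h$ with $B$ costs at most $C\Lambda b$. Therefore
$$\int\Big[W(J_g,B)-W(J_g,B+e_1\nabla v^\top)\Big]\le C\Lambda b.$$
We bound this integrand from below on three regions.

- On $Q_{kl}$, the first row is multiplied by a factor in $[0,3/4]$. By (4), the integrand is at least $\frac14[W(J_g,B)-W(J_g,B^{(1)})]\ge0$.
- On the other balls, it is zero.
- Outside the balls, it is at least $-C_0E/M$, by (3), (4) and (6).

Hence some point in the core of $Q_{kl}$ has $W(A,B)-W(A,B^{(1)})\le\eta$. Since $B\in\mathcal B$ and shrinking rows does not increase $W$, this proves (7).

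*Step 4: absorption.* Let $U^\top U=I$ and $|F|_\infty\le L$. By convexity in the diagonal entries, there is a sign matrix $S$ such that $F_0=F+2dLS$ satisfies $W(U,F)\le W(U,F_0)$. The singular values of $F_0$ lie in $[dL,3dL]$.

For $j=1,\dots,d$, obtain $F_j$ from $4F_{j-1}$ by dividing row $j$ by $M$. For large $M$, the matrix $A=U(2F_{j-1})^{-1}$ has singular values in $[1/M,M]$. Thus (7), (3) and (4) give
$$W(U,F_{j-1})\le W(U,4F_{j-1}^{(j)})+\eta\le W(U,F_j)+\eta.$$
Since $F_d=4^dF_0/M$, summing these inequalities and applying (6) yields
$$E\le C_0E/M+C\Lambda b.$$
Choosing $M\ge2C_0$ proves (a).

For (b), use an exact minimizer in Step 3. After a symmetry, $h=\bar h={\rm id}$ and $B=I$. No replacement of $\nabla h$ is needed, and that was the only use of the growth bound. The argument gives $E\le Cb$ for every small $b>0$. All mixing functions are allowed here, so $K$ can be chosen to suit any $L$. ∎

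### A.3 Proof of Theorem 1

Suppose every mixing function has a minimizer that identifies the latents. By Lemma 3(b) for all $L$, together with (3), the function $W(A,\cdot)$ is constant for every $A$. The inequalities in (3) show that this constant is $\inf R$. Lemma 2 then gives $V(g)=\inf R$ for every $g$.

Take a minimizer $({\rm id},J)$ for $g_0$. Neuron $D$ has no edges under $g_0$. If row $D$ of $J^+$ is not identically zero, the connectivity is incorrect.

Otherwise $Je_D=0$, since $J^+=J^\top(JJ^\top)^{-1}$. The same pair is then an encoder for $g_0+\sin(z_1)e_D$. It has objective value $\inf R$, so it is a minimizer. It misses the edge $(D,1)$. ∎

### A.4 Proof of Theorem 2

Let $a=e_1+e_2+e_3\in\mathbb R^D$ and $g_t=g_0+t\sin(z_2)\,a$. Both $g_0$ and $g_t$ lie in $\mathcal G$. Since $a^\top J_{g_0}=0$, both Jacobians have orthogonal columns with lengths in $[1,3]$, and
$$J_{g_0}^+a=0,\qquad|J_{g_t}^+a|\le Ct.$$
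We will transfer the attribution map of $g_t$ to an approximate minimizer for $g_0$.

*Step 1: the cost of transfer.* Let $\{g,g'\}=\{g_0,g_t\}$. Let $(h,J)$ be an encoder for $g'$ such that $\xi=|J-BJ_{g'}^+|$ has $\|\xi\|_2\le b$, for some field $B$ with values in $\mathcal B$. Let $\rho_z(J)\in[0,1]$ be continuous. We claim that
$$\inf_{(\tilde h,\tilde J)}\Big\{\mathcal L_g(\tilde h,\tilde J)+\varepsilon\int\rho_z(\tilde J)\Big\}\le\mathcal L_{g'}(h,J)+\varepsilon\int\rho_z(J)+C(\Lambda b+\varepsilon)t^2,\tag{8}$$
where the infimum is over encoders for $g$.

Put $P_z=R+\varepsilon\rho_z$, so that $W\le W_{P_z}\le W+\varepsilon$. Write $F=JJ_{g'}=\nabla h$ and $F_0=JJ_g$. Then
$$|F-F_0|\le t|Ja|\le Ct(t+\xi),\qquad W_{P_z}(J_g,F_0)\le P_z(J).$$
Where $\xi\le1$, the entries of $F$ and $F_0$ are at most $9$ in absolute value. By Lemma 3(a) with $L=18$ and by (3), the oscillation of $W_{P_z}(J_g,\cdot)$ on $\{|F|_\infty\le18\}$ is at most $C\Lambda b+\varepsilon$. Hence
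$$W_{P_z}(J_g,F)\le P_z(J)+C(\Lambda b+\varepsilon)\,t(t+\xi).$$
Where $\xi>1$, inequality (5) gives instead
$$W_{P_z}(J_g,F)\le P_z(J)+C\Lambda t\xi^2.$$
Integrate these bounds, use $\|\xi\|_2\le b\le t$, and apply Lemma 2. Since $\Delta(h)$ does not depend on the mixing function, this proves (8).

*Step 2: a false edge.* By the bias assumption and reflection invariance, we may take $\mathcal L_{g'}(h,J)$ in (8) arbitrarily close to $V(g')$. With $g'=g_0$ and $\rho=0$, we get
$$V(g_t)\le V(g_0)+C(\Lambda b+\varepsilon)t^2.$$
Choose a constant $c_1>0$ such that $|J-BJ_{g_t}^+|\le c_1t$ implies $|J^+-J_{g_t}B^{-1}|\le t/8$, for all $B\in\mathcal B$. Apply (8) with $g'=g_t$ and
$$\rho_z(J)=\min\Big\{1,\ \frac{\operatorname{dist}(J,\mathcal BJ_{g_t}^+(z))^2}{(c_1t)^2}\Big\}.$$
The infimum in (8) is then at most
$$V(g_0)+C\Lambda bt^2+C\varepsilon\big(t^2+b^2/t^2\big)\le V(g_0)+\varepsilon/20,$$
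provided the constants in (2) are chosen suitably.

Take an encoder for which the expression in the infimum is at most $V(g_0)+\varepsilon/10$. It is an $\varepsilon$-minimizer for $g_0$. Since $\mathcal L_{g_0}\ge V(g_0)$, it also satisfies $\int\rho_z(\tilde J)\le1/10$.

Thus, with probability at least $2/3-1/10>1/2$, we have both $\rho_z(\tilde J)<1$ and $|\cos z_2|\ge1/2$. At such points, for some $B\in\mathcal B$,
$$|\tilde J^+_{12}|\ge\frac{t|\cos z_2|}{B_{22}}-\frac t8\ge\frac t8.$$
The pair $(1,2)$ is not an edge of $g_0$, so $\operatorname{fe}\ge t/8$.

*Step 3: consequences.* Suppose $\mathcal E(R,\varepsilon)<b:=c'(\varepsilon/\Lambda)^{1/3}$. Then $R$ has bias at most $b$. Set $t=C'b$, with $C'$ large and then $c'$ small. Condition (2) holds, and (1) gives an $\varepsilon$-minimizer with $\operatorname{err}>b$. This is a contradiction.

Finally, $\mathcal E(R,\varepsilon)$ is monotone in $\varepsilon$. If it tended to zero, $R$ would have bias at most $b$ for every $b>0$. For each $\varepsilon$, condition (2) would then hold with $t=c$ and small enough $b$. By (1), $\mathcal E(R,\varepsilon)$ would be bounded away from zero, again a contradiction. ∎

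### A.5 Proof of Theorem 3

*Step 1: a corrected encoder.* Let $H=\Delta''({\rm id})$. By Lemma 1(a), it is a bounded operator on $L^2$. It commutes with translations, so it is a matrix Fourier multiplier. For bounded $u$ of mean zero and small $\tau>0$, we have $\operatorname{dist}({\rm id}+\tau u,\Sigma)=\tau\|u\|_2$. Lemma 1(b) therefore shows that the multiplier is at least $cI$ at every nonzero frequency.

Let $G=J_g^\top J_g$, and let $w$ be the mean-zero solution of
$$Hw=2\operatorname{div}G^{-1},$$
with divergence taken row by row. The operator $H^{-1}$ is bounded on mean-zero fields in every $L^2$ Sobolev space. Thus $w$ is smooth, and $\|w\|_{C^2}\le C$ because $m-2>2+d/2$. Define the encoder
$$\tilde h={\rm id}+\lambda w,\qquad\tilde J=(I+\lambda\nabla w)J_g^+.$$

*Step 2: comparison.* Given any encoder $(h,J)$, apply the element of $\Sigma$ that brings $h$ closest to $\tilde h$. Write $h=\tilde h+u$ with $u(z)\in(-\pi,\pi]^d$. Set $\ell=\|u\|_2$ and $X=\|J-\tilde J\|_2$.

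The distance from ${\rm id}+u$ to any translation is at least $\ell$. Its distance to any other element of $\Sigma$ is at least $\max\{\ell-C\lambda,\ c-\ell\}$. For small $\lambda_0$, this is at least a constant multiple of $\ell$, since $\ell\le\pi\sqrt d$. Hence $\Delta({\rm id}+u)\ge c\ell^2$.

Integrating $\Delta''[\lambda w,u]$ over the parallelogram spanned by $\lambda w$ and $u$, and using Lemma 1(a), gives
$$\Delta(h)-\Delta(\tilde h)=\Delta({\rm id}+u)+\lambda\langle Hw,u\rangle+O\big(\lambda\ell(\lambda+\ell)\big).\tag{9}$$
For the penalty,
$$\|J\|_2^2-\|\tilde J\|_2^2=X^2+2\int\big\langle\nabla h-\nabla\tilde h,\ (I+\lambda\nabla w)G^{-1}\big\rangle.$$
The field $u$ may jump, but $\sin u_j$ is smooth and
$$\nabla h_j-\nabla\tilde h_j=\nabla\sin u_j+(1-\cos u_j)(\nabla h_j-\nabla\tilde h_j).$$
Integrate the first term by parts. Use $|\sin u_j-u_j|\le u_j^2$, $|1-\cos u_j|\le|u_j|$ and $\|\nabla h-\nabla\tilde h\|_2\le CX$ to obtain
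$$\|J\|_2^2-\|\tilde J\|_2^2=X^2-2\langle\operatorname{div}G^{-1},u\rangle+O\big(\ell(\lambda+\ell+X)\big).\tag{10}$$
The linear terms cancel when we add (9) and $\lambda$ times (10). For small $\lambda_0$, Young's inequality gives
$$\mathcal L_g(h,J)-\mathcal L_g(\tilde h,\tilde J)\ge c\ell^2+\lambda X^2-C\lambda\ell(\lambda+\ell+X)\ge\tfrac\lambda2X^2-C\lambda^4.$$
Thus $(\tilde h,\tilde J)$ is a $C\lambda^4$-minimizer, and every $\varepsilon$-minimizer satisfies
$$X\le C\big(\lambda^{3/2}+\sqrt{\varepsilon/\lambda}\big).\tag{11}$$
Since $\|\tilde J-J_g^+\|_2\le C\lambda$, part (a) follows.

*Step 3: false edges.* Let $g=g_*$, $s=z_1+z_2$ and $n=e_1+e_2\in\mathbb R^d$. Then
$$G=\tfrac32I+\sin^2(s)\,nn^\top,\qquad\operatorname{div}G^{-1}=n\,\frac{d}{ds}\frac1{3/2+2\sin^2s}\not\equiv0.$$
Since $H^{-1}$ is a bounded multiplier on mean-zero fields, $w$ is a nonconstant real-analytic function of $s$. Choose $j$ with $w_j'\not\equiv0$, an index $l\in\{1,2\}\setminus\{j\}$, and one of the three neurons $i$ tuned only to $z_j$. The pair $(i,l)$ is not an edge, but
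$$\tilde J^+_{il}=\big[J_g(I+\lambda\nabla w)^{-1}\big]_{il}=-\lambda\,\partial_jg_i\;w_j'(s)+O(\lambda^2).$$
The coefficient of $\lambda$ vanishes only on a null set. So $|\tilde J^+_{il}|\ge c\lambda$ with probability at least $3/4$. By (11) and Chebyshev's inequality, every $\lambda^4$-minimizer has $|J-\tilde J|\le C\lambda^{3/2}$ with probability at least $7/8$, after a reflection. Decreasing $\lambda_0$ if needed, we get $\operatorname{fe}\ge c\lambda$.

Let $t=c_2\varepsilon^{1/3}$ for a small constant $c_2$. If $\lambda\ge c_2t$, any $\min\{\varepsilon,\lambda^4\}$-minimizer proves the remaining claim.

Otherwise, take $h=\tilde h$ and $J=\tilde J+t\,e_2a^\top$, with $a$ as in A.4. This is an encoder because $a^\top J_{g_*}=0$. Its excess objective is at most $C\lambda^4+3\lambda t^2\le\varepsilon$. From $J^+=J^\top(JJ^\top)^{-1}$, we find
$$J^+_{12}=tG_{22}+O(\lambda+t^2)\ge t$$
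everywhere. This proves (b). ∎

### A.6 Proof of Proposition 1

The minimum is zero, so both terms of the objective are at most $\varepsilon$. By Lemma 1(b), $h$ is within $C\sqrt\varepsilon$ of some $\sigma(z)=Sz+z_0$. Since $\hat g$ is Lipschitz, $u=\hat g\circ\sigma-g$ satisfies $\|u\|_2\le C\sqrt\varepsilon$. It also satisfies $\|u\|_{C^m}\le C$. Hölder's inequality for Fourier coefficients gives
$$\|(J_{\hat g}\circ\sigma)S-J_g\|_2=\|\nabla u\|_2\le C\|u\|_2^{1-1/m}\le C\varepsilon^{1/2-1/(2m)}.$$
Since $J_{\hat g}$ is Lipschitz, replacing $\sigma$ by $h$ adds at most $C\sqrt\varepsilon$. ∎
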